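# The Cost of Fault-Tolerant Coverage in Recursive Case Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive adaptation in McSherry's case-based reasoner CREST covers a problem space with $n$ attributes, each with $k$ values, from fewer than $nk$ cases. This paper determines how many cases are needed if coverage must survive the loss of any $t-1$ of them, with no new estimates stored in the surviving library. For $t\le 2^{\sqrt n}$, the answer is $\Theta(nk(\tau+2)/\log_2(\tau+2))$, where $\tau=t/\log_k(nk)$. The leading constant is 1 when $k$ is fixed, $\tau\to\infty$ and $\log t=n^{o(1)}$. Surviving the loss of any fraction $\delta/k$ of the library, for fixed $\delta>0$, requires $k2^{\Omega(n)}$ cases. However, if an adaptation step may use two unknown cases, or may change several attributes, the minimum falls to $\Theta(k(n+t))$ for all $t\le 2^{n-1}$. No estimator that is exact for additive case functions can improve on this order.

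## 1 Introduction

The effect of removing cases on the competence of a case library is a long-standing concern in case-based reasoning [Smyth and Keane, 1995; Smyth and McKenna, 1998]. A maintenance policy can choose which cases to remove. There is no such choice when a case is withdrawn or its recorded value is found to be wrong.

CREST [McSherry, 1998; 1999] estimates a target case from a similar case and two further cases that show the effect of the attribute in which the first two differ. One of the three may itself be estimated recursively. McSherry [1999] showed that $n(k-1)+1$ selected cases then cover the whole problem space. Such a library cannot afford to lose a single case. He also raised the question of how coverage would change if the similar case could differ from the target in several attributes.

This paper shows how far the linear bound extends to libraries that must tolerate losses. In CREST, $O(nk)$ cases can tolerate only $O(\log_k(nk))$ losses, and tolerating a fixed proportion of losses takes exponentially many cases. Both limits are due to restrictions on the adaptation step. With two unknown cases in a step, or with several distinguishing attributes, $O(nk)$ cases can tolerate $n$ losses.

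Robustness to lost observations has been studied in experimental design [Godolphin, 2018; Fontana *et al.*, 2022], where any linear estimator is allowed. Rules close to recursive adaptation appear in the work of Cifuentes and Li [2025] on rank-one tensor completion. They show that, without losses, their restricted and unrestricted rules need the same minimum number of observations. The lower bounds below adapt the use of the edge-isoperimetric inequality [Harper, 1964] in bounds for two-query locally decodable codes [Goldreich *et al.*, 2006]. The construction in Section 4 uses a condition akin to the absence of stopping sets in a code [Di *et al.*, 2002; Linial and Orzech, 2022]. It also uses the idea of isolating one element of a set by a random subset of suitable density [Komlós and Greenberg, 1985].

The forms of recursive adaptation to be compared are defined in Section 2. Matching lower and upper bounds for CREST are proved in Section 3. In Section 4, libraries of optimal order are constructed for the two relaxed forms.

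## 2 Coverage and the Loss of Cases

The problem space is $P=\{0,\dots,k-1\}^n$, where $n,k\ge2$. A *library* is a set $L\subseteq P$, and its members are the *known* cases. Two cases are *$i$-neighbours* if they differ in attribute $i$ and in no other. Logarithms are to base 2 unless otherwise indicated.

A *wide triple* for a target case $C_1$ consists of cases $C_2,C_3,C_4$ such that, for some nonempty set $\Delta$ of attributes:

- $C_1$ and $C_2$ differ exactly on $\Delta$, as do $C_3$ and $C_4$;
- on $\Delta$, $C_3$ agrees with $C_1$ and $C_4$ agrees with $C_2$.

It is an *estimation triple* if $|\Delta|=1$. For an additive case function $f(x)=\sum_i g_i(x_i)$, every wide triple satisfies

$$f(C_1)=f(C_2)+f(C_3)-f(C_4). \tag{1}$$

This identity underlies McSherry's difference heuristic. His ratio heuristic uses the same triples.

The cases *covered* by $L$ are found by starting with $L$ and repeatedly adding any target that has a permitted triple of cases already covered. Three rules for permitting triples will be compared.

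- **CREST** permits estimation triples with at most one case outside $L$.
- **Double recursion** permits estimation triples with at most two cases outside $L$.
- **Wide recursion** permits wide triples with at most one case outside $L$.

As in the coverage theorems of McSherry [1999], the library stays fixed during this process. The effect of storing new estimates is considered at the end of Section 4.

Suppose that $L$ contains two $i$-neighbours with values $a$ and $a'$ of attribute $i$. Using them as $C_3$ and $C_4$, CREST can change attribute $i$ from $a$ to $a'$, or back, in any covered case. The pair is said to *link* these values.

Table 1. A library of 7 cases with five binary attributes.

| Case | 00000 | 10000 | 01000 | 11000 | 11100 | 11010 | 11001 |
|---|---|---|---|---|---|---|---|
| Value | 10 | 11 | 12 | 13 | 17 | 21 | 29 |

The library in Table 1 links the two values of every attribute and so covers $P$. For example, CREST estimates 11110 as $17+21-13=25$, and then 11111 as $25+29-13=41$.

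The case 11000 appears redundant, since it can be estimated as $11+12-10$. If it is lost, however, the second step above involves two unknown cases. Double recursion still covers $P$. The argument of Lemma 2 below shows that CREST no longer covers any case ending in 111.

The following term is borrowed from experimental design [Godolphin, 2018].

**Definition 1** *The breakdown number of a library, under a given rule, is the least number of cases whose removal leaves a library that does not cover $P$. For a positive integer $t$, the minimum size of a library with breakdown number at least $t$ is denoted by $N_1(n,k,t)$ for CREST, $N_2(n,k,t)$ for double recursion, and $N_w(n,k,t)$ for wide recursion.*

Equivalently, whichever $t-1$ stored values are wrong, every target has a derivation that avoids them.

**Lemma 1** *Under any of the three rules, a library with breakdown number at least $t\ge1$ has at least $\max\{n(k-1)+t,\ kt\}$ cases.*

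**Proof** By (1), an additive function that vanishes on a library vanishes on every case it covers. The additive functions form a vector space of dimension $n(k-1)+1$, so a library that covers $P$ has at least this many cases. It must also contain every value of the first attribute, since the indicator function of a value is additive. Both conditions must still hold after the removal of any $t-1$ cases. ∎

The same argument applies to any estimator that is exact for all additive functions. In particular, the breakdown number of a library of $m$ cases is at most $m/k$.

The library
$$L_0=\bigcup_{a=1}^{k-1}\{0,a\}^n$$
comes within a factor of two of this limit. It has at most $k2^n$ cases. For each attribute and each $a\ne0$, it contains $2^{n-1}$ disjoint pairs linking $0$ and $a$. Its breakdown number in CREST is therefore at least $2^{n-1}$.

Later constructions use the Chernoff bound in the following form: a sum of independent indicator variables with mean at least $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

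## 3 Fault Tolerance in CREST

Full coverage does not require the values of every attribute to be linked. A few attributes can be left unlinked if all combinations of their values occur in the library. To destroy coverage, it may thus be necessary to remove the links for several attributes, together with the cases near one combination of their values. The balance between these two costs determines the minimum library size.

### 3.1 A Lower Bound

For a library $L$, let $d(i,a)$ be the number of cases in $L$ that have value $a$ of attribute $i$ and have an $i$-neighbour in $L$. In Lemmas 2 and 4, $t$ may be any positive real number.

**Lemma 2** *Let $L$ have $m$ cases and breakdown number at least $t$ in CREST. Let $S$ be a set of $s\ge2$ attributes, and for each $i\in S$ let $A_i$ be a set of at least $q\ge1$ values. Then*

$$t\le\sum_{i\in S}\frac1{|A_i|}\sum_{a\in A_i}d(i,a)+\frac{sm}{q^{s-1}}.$$

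**Proof** Choose $a_i\in A_i$ independently and uniformly, and call $(a_i)_{i\in S}$ the pattern. Remove from $L$:

- the cases counted by $d(i,a_i)$, for each $i\in S$;
- every case that agrees with the pattern on at least $s-1$ attributes.

A given case is of the second kind with probability at most $s/q^{s-1}$. For some pattern, therefore, the number of cases removed is at most the right-hand side of the inequality. It suffices to show that the remaining library $L'$ covers no case matching this pattern.

No such case is in $L'$. Suppose that $C_1$ is the first to be covered, using the triple $C_2,C_3,C_4$ with distinguishing attribute $i$. The case $C_2$ agrees with the pattern on at least $s-1$ attributes, so $C_2\notin L'$. Since only one case may be unknown, $C_3,C_4\in L'$.

If $i\in S$, then $C_3$ has value $a_i$ and has the $i$-neighbour $C_4$, so it would have been removed. If $i\notin S$, then $C_2$ matches the pattern and was covered before $C_1$. Both are contradictions. ∎

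The next lemma limits the number of values that can be heavily linked. It is a truncated form of the edge-isoperimetric inequality, in which $\log m$ is replaced by a quantity independent of the library size.

**Lemma 3** *For any library of $m\ge1$ cases and any real $T\ge1$,*

$$\sum_{i,a}\min\{d(i,a),T\}\le m\log(4T).$$

**Proof** Let $\psi(x)=x\log x$ for $1\le x\le T$, and $\psi(x)=x\log(4T)-2T$ for $x\ge T$. It is first shown that for $1\le y\le x$,

$$\psi(x+y)-\psi(x)-\psi(y)\ge2\min\{y,T\}. \tag{2}$$

If $y\ge T$, the left-hand side is $2T$. If $y<T\le x$, it is $y\log(4T/y)\ge2y$.

Suppose that $x<T$. The function $z\log(4T)-2T-z\log z$ is concave and vanishes at $T$ and $2T$. Hence $\psi(z)\ge z\log z$ for $1\le z\le2T$, and the left-hand side of (2) is at least
$$x\log(1+y/x)+y\log(1+x/y).$$
Each term is at least $y$, the first because $\log(1+u)\ge u$ on $[0,1]$. This proves (2).

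Let $\Phi(L)$ be the sum in the lemma. Since $\psi(m)\le m\log(4T)$, it suffices to prove $\Phi(L)\le\psi(m)$ by induction on $m$. Both sides are zero when $m=1$.

Otherwise choose an attribute $i$ that is not constant on $L$. Split $L$ by its value into nonempty parts $L_1,\dots,L_p$ of sizes $x_1\ge\dots\ge x_p$. Neighbours in any other attribute lie in the same part, so the other attributes contribute at most $\sum_c\Phi(L_c)$.

For attribute $i$, the value corresponding to $L_c$ contributes at most $\min\{x_c,T\}$. The value corresponding to $L_1$ also contributes at most $\min\{x_2+\dots+x_p,T\}$, since a case outside $L_1$ has at most one $i$-neighbour in $L_1$. Thus

$$\Phi(L)\le\sum_{c=1}^p\psi(x_c)+2\sum_{c=2}^p\min\{x_c,T\}\le\psi(m),$$

where the last step applies (2) as each part is added in turn to $L_1$. ∎

**Lemma 4** *Let $L$ have $m$ cases and breakdown number at least $t$ in CREST, and let $q=\lfloor k/2\rfloor+1$. Suppose that $s$ is an integer with $2\le s\le n/2$, that $T=t/(2s)\ge1$, and that $sm/q^{s-1}\le t/2$. Then*

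$$m\ge\frac{nkT}{4\log(4T)}.$$

**Proof** Otherwise, by Lemma 3, fewer than $nk/4$ pairs $(i,a)$ have $d(i,a)\ge T$. Fewer than $n/2$ attributes can then have $k/2$ or more such values. There are therefore $s$ attributes each having at least $q$ values with $d(i,a)<T$. Lemma 2 gives $t<sT+t/2=t$, a contradiction. ∎

It follows that the exponential size of $L_0$ cannot be avoided by any library with a comparable proportion of tolerated losses.

**Theorem 1** *Let $0<\delta\le1$ and $s=8+\lceil2\log(1/\delta)\rceil$. If a library of $m\ge1$ cases has breakdown number at least $\delta m/k$ in CREST, then*

$$m\ge k\,2^{\delta n/(8s)}.$$

**Proof** The library covers $P$, so $m\ge n(k-1)+1$, which is at least both $3k/2$ and $nk/2$. If $n<4s/\delta$, the required bound is less than $\sqrt2\,k$ and so holds.

Otherwise put $t=\delta m/k$. Then $s\le n/2$ and $t\ge\delta n/2\ge2s$. Let $q$ be as in Lemma 4. Since $q\ge\max\{2,k/2\}$ and $2^{s/2}\ge\max\{s,16/\delta\}$,
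$$q^{s-1}\ge k2^{s-3}\ge2sk/\delta.$$
Hence $sm/q^{s-1}\le t/2$. Lemma 4 applies with $T=\delta m/(2sk)$ and gives $\log(4T)\ge\delta n/(8s)$. The result follows because $4T\le m/k$. ∎

### 3.2 Libraries of Minimum Size

The matching construction has two parts. A collection of small cubes keeps all but $s$ attributes linked after any loss of fewer than $t$ cases. A reserve of further cases supplies every combination of values for the remaining attributes.

**Lemma 5** *Let $0<\varepsilon\le1/2$ and $D_0=\lceil8/\varepsilon\rceil$. There is an $n_0$, depending only on $\varepsilon$, with the following property. Let $n\ge n_0$, let $t$ and $s$ be integers with $1\le t\le2^{\sqrt n}$ and $0\le s\le\log_k n$, and put*

$$y=\max\Big\{2D_0,\ \frac{t}{(1-\varepsilon)(s+1)}\Big\},\qquad b=\Big\lfloor\log\frac y{D_0}\Big\rfloor,\qquad \mu=2t+16(s+1)\ln(nk).$$

*Then*

$$N_1(n,k,t)\le(1+\varepsilon)^2\,\frac{nky}{b}+2k^s\mu. \tag{3}$$

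**Proof** Let $D=\lceil y/2^b\rceil$. Then
$$1\le b\le\sqrt n,\qquad D_0\le D\le2D_0,\qquad y\le D2^b\le(1+\varepsilon)y.$$

*Partitions.* Take $D$ independent random orderings of the attributes. Cut each into $\lceil n/b\rceil$ consecutive blocks, all of size $b$ except possibly the last.

Fix a set of $u$ attributes, where $1\le u\le s+1$, and reveal their positions one at a time in each ordering. Each falls in a block already met in that ordering with conditional probability at most $ub/(n-u)$. This is at most $n^{-1/3}$ for large $n$. The probability that it happens at least $\varepsilon uD$ times is at most
$$2^{uD}n^{-\varepsilon uD/3}\le(4^{D_0}n^{-8/3})^u.$$
There are at most $n^u$ sets of size $u$, and $\sum_{u\ge1}(4^{D_0}n^{-5/3})^u<1$ for large $n$. The partitions can therefore be chosen so that

$$\text{any } u\le s+1 \text{ attributes meet at least } (1-\varepsilon)uD \text{ blocks in total.} \tag{4}$$

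*Cubes.* For every block of every partition and every value $a$, construct a *cube of type $a$* as follows. Extend the block, if necessary, to $b$ attributes. The cube consists of the $2^b$ cases in which each of these attributes is $a$ or $a+1 \pmod k$, and the other attributes have fixed values.

The fixed values can be chosen successively to make all the cubes disjoint. There are $k^{n-b}$ choices for each cube, and each case already used excludes at most one. The number of cases used is at most $2D_0nk2^{\sqrt n}$, which is less than $k^{n-b}$ for large $n$. In total, again for large $n$, the cubes contain
$$kD\lceil n/b\rceil2^b\le(1+\varepsilon)^2nky/b$$
cases.

*Reserve.* Include each case of $P$ in a set $R$ independently with probability $\mu/k^{n-s}$, which is at most 1 for large $n$. There are at most $(nk)^s$ assignments of values to sets of $s$ attributes. Each is matched by $\mu$ cases of $R$ on average, and by fewer than $t$ with probability at most $e^{-\mu/8}\le(nk)^{-2(s+1)}$. Also, $|R|\le2k^s\mu$ with probability at least $1/2$. Hence $R$ can be chosen with at most $2k^s\mu$ cases and with every such assignment matched at least $t$ times.

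*Coverage.* The library is the union of $R$ and the cubes. Suppose that fewer than $t$ cases are removed.

Call $(i,a)$ *lost* if none of the $D$ cubes of type $a$ built for blocks containing $i$ retains a pair of $i$-neighbours. Each of these cubes has then lost at least $2^{b-1}$ cases. Call attribute $i$ *broken* if $(i,a)$ is lost for at least two values $a$. The values of an unbroken attribute are still connected by links, because a cycle remains connected when one edge is removed. For $k=2$, the cycle consists of two parallel edges.

Suppose that $s+1$ attributes are broken, and let $S_a$ consist of those among them for which $(i,a)$ is lost. Then $\sum_a|S_a|\ge2(s+1)$. By (4) and the disjointness of the cubes, the number of cases removed is at least

$$\sum_a(1-\varepsilon)|S_a|D2^{b-1}\ge(1-\varepsilon)(s+1)y\ge t,$$

a contradiction.

At most $s$ attributes are therefore broken, and any target agrees on them with a surviving case of $R$. CREST reaches the target from this case by changing the other attributes along surviving links. ∎

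**Theorem 2** *Let $\tau=t/\log_k(nk)$.*

*(a) For all $n,k\ge2$ and $1\le t\le2^{\sqrt n}$, with absolute implied constants,*
$$N_1(n,k,t)=\Theta\Big(nk\,\frac{\tau+2}{\log(\tau+2)}\Big).$$

*(b) If $k$ is fixed and $n\to\infty$, with $\tau\to\infty$ and $\log t=n^{o(1)}$, then*
$$N_1(n,k,t)=(1+o(1))\,\frac{nk\tau}{\log\tau}.$$

**Proof** Write $\sigma=\log_k(nk)$, $\varphi=(\tau+2)/\log(\tau+2)$ and $m=N_1(n,k,t)$.

*Upper bound in (a).* Take $\varepsilon=1/2$ in Lemma 5. If $n<n_0$, the library $L_0$ has $O(nk)$ cases. It suffices because an integer $t\le2^{\sqrt n}$ is at most $2^{n-1}$.

Otherwise take $s=\lfloor(\log_k n)/4\rfloor$, so that $\sigma/5\le s+1\le\sigma$. Then $y=\Theta(\tau+2)$ and $b=\Theta(\log(\tau+2))$, and the first term of (3) is $O(nk\varphi)$. For the second term,
$$k^s\le n^{1/4},\qquad s+1\le1+\log n,\qquad t=\sigma\tau\le(1+\log n)(1+\sqrt n)\varphi.$$
It too is therefore $O(nk\varphi)$.

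*Lower bound in (a).* If $\tau\le64$, the bound $m\ge nk/2$ from Lemma 1 suffices. Otherwise $t>64$, so $n>36$.

Take $s=1+\lceil2\sigma\rceil$. Then $2\sigma\le s\le4\sigma$ and $s\le4+2\log n\le n/2$. Hence $T=t/(2s)$ lies between $\tau/8$ and $\tau/4$. If $m>nkT$, the bound holds. If not, note that $q=\lfloor k/2\rfloor+1\ge\sqrt k$, so $q^{s-1}\ge nk$ and $sm/q^{s-1}\le sT=t/2$. Lemma 4 then gives $m\ge nk\tau/(32\log\tau)$.

*Upper bound in (b).* Fix $0<\varepsilon\le1/2$ and take $s=\lfloor(1-\varepsilon)\log_k n\rfloor$ in Lemma 5, which applies for large $n$. Then $y\sim\tau/(1-\varepsilon)^2$ and $b\sim\log\tau$. The second term of (3) is $O(n^{1-\varepsilon}(t+\log^2n))$. This is negligible, since $n\tau/\log\tau\ge tn^{1-o(1)}$. Thus
$$m\le(1+o(1))\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\frac{nk\tau}{\log\tau}.$$

*Lower bound in (b).* Consider a library of minimum size. By the upper bound, $m\le nkt$ for large $n$. Take
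$$s=\lceil(1+\varepsilon)\log_k n\rceil,\qquad T=(1-\varepsilon)kt/s.$$
For large $n$, $T\ge1$ and $sm/k^{s-1}\le sk^2t/n^{\varepsilon}\le\varepsilon t$.

If $s$ attributes had $\sum_a d(i,a)<T$, Lemma 2 with all $k$ values of each would give $t<sT/k+\varepsilon t=t$. So at least $n-s$ attributes have $\sum_a d(i,a)\ge T$, and hence $\sum_a\min\{d(i,a),T\}\ge T$. By Lemma 3,
$$m\ge\frac{(n-s)T}{\log(4T)}=(1+o(1))\,\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{nk\tau}{\log\tau}.$$
Letting $\varepsilon\to0$ in the two bounds completes the proof. ∎

For example, $N_1(n,2,n)\sim2n^2/\log^2n$. Theorem 2 also shows how much tolerance is available within the original linear bound. A library of $O(nk)$ cases has breakdown number $O(n)$ by Lemma 1, so part (a) applies for large $n$ and forces $\tau=O(1)$. Its breakdown number in CREST is therefore $O(\log_k(nk))$, and this order can be attained. When $k\ge n$, only a bounded number of losses can be tolerated.

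## 4 Relaxing the Adaptation Step

Under the two relaxed rules, a pair of known cases can supply the effect of an attribute even if the cases also differ in attributes whose effects have already been found. What is needed is that, for every set $B$ of outstanding attributes, many disjoint pairs differ in exactly one member of $B$.

A random pair at distance about $n/|B|$ has a good chance of doing so. Providing separate pairs at each scale of distance, however, would multiply the cost of each tolerated loss by about $\log n$. The following construction avoids this by using every case at every scale.

**Lemma 6** *For $n\ge2$ and $1\le t\le2^{n-1}$, there is a set $Q\subseteq\{0,1\}^n$ of size $O(n+t)$ such that, for every nonempty set $B$ of attributes, $Q$ contains $t$ disjoint pairs each differing in exactly one attribute of $B$.*

**Proof** Let $h\ge0$ be the largest integer with $4^h\le n/2$. Let $M$ be the least multiple of $2^{h+1}$ that is at least $1000(n+t)$, so that $M=O(n+t)$. If $2^n\le160M$, take $Q=\{0,1\}^n$. Assume from now on that $2^n>160M$.

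*Clusters.* A cluster of order 0 consists of the zero vector. For $0\le j\le h$, a random cluster of order $j+1$ is
$$K'\cup(X+K'').$$
Here $K'$ and $K''$ are independent clusters of order $j$, $X$ is an independent uniformly random vector with exactly $4^j$ ones, and addition is modulo 2.

By induction, each member of a cluster of order $j$ has at most $(4^j-1)/3$ ones. The two halves above are therefore disjoint, and a cluster of order $j$ has $2^j$ members. Also by induction, the random vectors used to build it have $(4^j-2^j)/2$ ones in total.

Take $M/2^{h+1}$ independent clusters of order $h+1$. For each $j\le h$, they are made up of translates of $M/2^{j+1}$ independent clusters of order $j+1$.

*A fixed set of attributes.* Let $|B|=u\ge1$. If $u>n/2$, put $j=0$. Otherwise let $j$ be the largest integer with $4^ju\le n/2$. In both cases $j\le h$ and $2^j\le\sqrt{n/u}$.

Call a cluster of order $j+1$ *good* if $X$ has exactly one 1 in $B$ and none of the vectors used to build $K'$ and $K''$ has a 1 in $B$. Matching the two halves of a good cluster gives $2^j$ disjoint pairs, each differing in exactly one attribute of $B$. Translation preserves this property.

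If $u>n/2$, a cluster is good with probability $u/n>1/2$. Otherwise $\lambda=4^ju/n$ lies in $(1/8,1/2]$. The number $\xi$ of ones of $X$ in $B$ satisfies $\mathbb E\xi=\lambda$ and $\mathbb E[\xi(\xi-1)]\le\lambda^2$, so
$$\Pr(\xi=1)\ge\mathbb E[\xi-\xi(\xi-1)]\ge\lambda-\lambda^2\ge7/64.$$
The vectors used for $K'$ and $K''$ are independent of $X$ and have fewer than $4^j$ ones in total. They all miss $B$ with probability at least $1-\lambda\ge1/2$. In either case, a cluster is good with probability more than $1/20$.

By the Chernoff bound, the good clusters supply at least $M/80$ pairs, except with probability at most
$$\exp\Big(-\frac{M}{320\cdot2^j}\Big)\le\exp(-3\sqrt{nu}).$$

*All sets of attributes.* The number of sets of size $u$ is at most $(en/u)^u\le\exp(2\sqrt{nu})$. Since
$$\sum_{u=1}^n e^{-\sqrt{nu}}\le\sum_{u\ge1}e^{-u}<1,$$
the clusters can be fixed so that every nonempty $B$ has at least $M/80$ pairs. So far, members of different clusters of order $h+1$ have been counted as distinct even if they coincide.

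*Coincidences.* Translate each cluster of order $h+1$ by an independent uniformly random vector. Each of the $M$ members coincides with a member of another cluster with probability at most $M/2^n<1/160$. For some choice of translations, therefore, at most $M/160$ members are involved in coincidences.

Let $Q$ be the union of the translated clusters. For each $B$, discarding the pairs that use these members leaves at least $M/160\ge t$ disjoint pairs in $Q$. ∎

**Theorem 3** *For all $n,k\ge2$ and $1\le t\le2^{n-1}$, with absolute implied constants,*

$$N_2(n,k,t)=\Theta(k(n+t))\qquad\text{and}\qquad N_w(n,k,t)=\Theta(k(n+t)).$$

*The same library attains both upper bounds.*

**Proof** The lower bounds follow from Lemma 1. For the upper bounds, take $Q$ from Lemma 6. For $U\in Q$, let $aU$ be the case obtained by replacing each 1 in $U$ by $a$. The library
$$L=\{aU: U\in Q,\ 1\le a\le k-1\}$$
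has $O(k(n+t))$ cases.

Remove fewer than $t$ cases, and call $U\in Q$ *intact* if none of its copies $aU$ is removed. Each case is a copy of only one member of $Q$. So for every nonempty $B$, some two intact members differ in exactly one attribute of $B$.

Fix either rule, and let $W$ be the set covered by the surviving library. It is nonempty. Call an attribute *free* if $W$ is closed under arbitrary changes to its value. It suffices to show that every attribute is free.

Suppose that the set $B$ of attributes that are not free is nonempty. Choose intact $U,V$ that differ in some $i\in B$ and otherwise only in free attributes. Let $a\ne0$ and $Y\in W$, and let $Y'$ be an $i$-neighbour of $Y$ with $\{Y_i,Y'_i\}=\{0,a\}$. Of the two known cases $aU$ and $aV$, let $G$ be the one with $G_i=Y_i$ and let $G'$ be the other. It will be shown that $Y'\in W$.

*Double recursion.* Let $H$ be $G'$ with attribute $i$ changed to $Y_i$. Then $H$ differs from $G$ only in free attributes, so $H\in W$. The cases $Y,G',H$ form an estimation triple for $Y'$ in which $G'$ is known. Hence $Y'\in W$.

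*Wide recursion.* Let $\Delta$ be the set of attributes in which $G$ and $G'$ differ. Let $Z$ and $Z'$ be obtained from $Y$ by replacing its values on $\Delta$ with those of $G$ and $G'$ respectively. Then $Z$ differs from $Y$ only in free attributes, so $Z\in W$. The cases $Z,G',G$ form a wide triple for $Z'$ in which only $Z$ can be unknown, so $Z'\in W$. Finally, $Y'$ differs from $Z'$ only in free attributes, so $Y'\in W$.

Any change to attribute $i$ consists of at most two changes to or from 0. Attribute $i$ is therefore free, contrary to $i\in B$. ∎

With $t=n$, Theorem 3 gives a library of $m=O(nk)$ cases with breakdown number at least $\delta_0m/k$, for an absolute constant $\delta_0>0$. By Theorem 1, CREST needs $k2^{\Omega(n)}$ cases to achieve the same proportion.

The proof also shows that CREST can repair this library if it is allowed to store estimates made after the loss. Process the attributes one at a time, choosing $i,U,V$ as above with $B$ the set of attributes not yet processed. For each $a\ne0$, take $\{G,G'\}=\{aU,aV\}$ and let $H$ be $G'$ with attribute $i$ changed to $G_i$. CREST can estimate $H$ from $G$ using the links already established. Once $H$ is stored, the pair $H,G'$ links the values $0$ and $a$ of attribute $i$. At most $n(k-1)$ stored estimates therefore restore full coverage.

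## 5 Conclusions

The minimum size of a library whose coverage in CREST survives any $t-1$ losses has been determined to within a constant factor for $t\le2^{\sqrt n}$, and asymptotically under the conditions of Theorem 2(b). Libraries of size $O(nk)$ tolerate only $O(\log_k(nk))$ losses, and tolerance of a fixed proportion of losses requires exponential size.

Without losses, neither a second unknown case nor a triple with several distinguishing attributes reduces the minimum library size below $n(k-1)+1$. With losses, either change achieves the best order possible for any estimator that is exact on additive functions. This gives one answer to McSherry's question about the effect of several distinguishing attributes on coverage.

The constructions are probabilistic, and the constants in Theorem 3 are large. Explicit libraries of practical size remain to be found. It has also been assumed that the faulty cases have been identified. Whether the libraries of Section 4 allow wrong values to be located efficiently is left open.

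## References

[Cifuentes and Li, 2025] Diego Cifuentes and Zhuorui Li. Solving exact and noisy rank-one tensor completion with semidefinite programming. arXiv:2511.06062, 2025.

[Di *et al.*, 2002] Changyan Di, David Proietti, Emre Telatar, Thomas Richardson, and Rüdiger Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Transactions on Information Theory*, 48:1570-1579, 2002.

[Fontana *et al.*, 2022] Roberto Fontana, Fabio Rapallo, and Henry Wynn. Circuits for robust designs. *Statistical Papers*, 63:1537-1560, 2022.

[Godolphin, 2018] Janet Godolphin. Designs with blocks of size two and applications to microarray experiments. *Annals of Statistics*, 46:2775-2805, 2018.

[Goldreich *et al.*, 2006] Oded Goldreich, Howard Karloff, Leonard Schulman, and Luca Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. *Computational Complexity*, 15:263-296, 2006.

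[Harper, 1964] Lawrence Harper. Optimal assignments of numbers to vertices. *Journal of the Society for Industrial and Applied Mathematics*, 12:131-135, 1964.

[Komlós and Greenberg, 1985] János Komlós and Albert Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Transactions on Information Theory*, 31:302-306, 1985.

[Linial and Orzech, 2022] Nati Linial and Edan Orzech. Bounds on unique-neighbor codes. arXiv:2203.10330, 2022.

[McSherry, 1998] David McSherry. An adaptation heuristic for case-based estimation. In *Proceedings of the Fourth European Workshop on Case-Based Reasoning*, pages 184-195, Dublin, 1998. Springer-Verlag.

[McSherry, 1999] David McSherry. Demand-driven discovery of adaptation knowledge. In *Proceedings of the Sixteenth International Joint Conference on Artificial Intelligence*, Stockholm, 1999.

[Smyth and Keane, 1995] Barry Smyth and Mark Keane. Remembering to forget: a competence-preserving case deletion policy for case-based reasoning systems. In *Proceedings of the Fourteenth International Joint Conference on Artificial Intelligence*, Montreal, 1995.

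[Smyth and McKenna, 1998] Barry Smyth and Elizabeth McKenna. Modelling the competence of case-bases. In *Proceedings of the Fourth European Workshop on Case-Based Reasoning*, pages 208-220, Dublin, 1998. Springer-Verlag.
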